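Claude

*Autonomous unpublished manuscript*

VISCOSITY ALGORITHMS WITH SPARSE MEMORY FOR EQUILIBRIUM AND FIXED POINT PROBLEMS WITHOUT DEMICLOSEDNESS

We show that a viscosity iteration with a contraction and a strongly Fejér monotone basic step becomes norm convergent when one half-space projection is added to each iteration. The half-spaces are stored during the run, and their number may tend to infinity arbitrarily slowly. We apply this device to a double inertial subgradient extragradient method for an equilibrium problem and countably many multivalued demicontractive mappings whose fixed points are endpoints. Demiclosedness and weak upper semicontinuity are replaced by their norm versions, and pseudomonotonicity by the existence of a common Minty solution. A second basic step, which has no linesearch, also replaces the Lipschitz-type condition by local boundedness from above. Finally, deterministic methods that eventually forget their past cannot dispense with demiclosedness, and no deterministic method can dispense with closedness altogether.

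**Keywords:** equilibrium problem, fixed point problem, demicontractive mapping, demiclosedness, viscosity method, aggregate half-space.

**MSC2020:** 47H09, 47J20, 47J25, 65K15, 90C33.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:H\times H\to\mathbb R$ vanishes on the diagonal of $C$. We write $EP(f,C)$ for the set of $x\in C$ with
$$f(x,y)\ge0,\quad\forall y\in C.\tag{1}$$
Given multivalued mappings $T_1,T_2,\dots$ with fixed point sets $F(T_i)=\{x:x\in T_ix\}$, we look for a point of
$$\Omega=EP(f,C)\cap\bigcap_{i\ge1}F(T_i).$$

Many methods for this problem combine a subgradient extragradient step with the viscosity method of Moudafi [11] or with its special case, Halpern's method; see [4, 5]. Wang, Yao and Yin [17] recently studied the double inertial scheme
$$\begin{cases}s_n=t_n+\alpha_n(t_n-t_{n-1}),\quad u_n=t_n+\beta_n(t_n-t_{n-1}),\\ t_{n+1}=\delta_n\phi((1-\eta)s_n+\eta x_n)+(1-\delta_n)x_n.\end{cases}\tag{2}$$
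Here $\phi$ is a contraction, and $x_n$ is obtained from $u_n$ by a self-adaptive subgradient extragradient step followed by a Mann step. Their Theorem 3.1 gives strong convergence to the point $p=P_\Omega\phi(p)$. It assumes that $f$ is pseudomonotone, of Lipschitz type, convex in its second variable and sequentially weakly upper semicontinuous in its first. The $T_i$ are demicontractive, their fixed points are endpoints, and each $I-T_i$ is demiclosed at zero.

The two hypotheses involving the weak topology serve to identify weak cluster points. They are restrictive, since both can fail for Lipschitz continuous data (Example 3.1). The hybrid method of Haugazeau, which projects onto two half-spaces, is analysed under hypotheses of the same kind [1].

The known way around them is to keep all earlier cuts, as in the shrinking projection method [16]:
$$C_{n+1}=\{q\in C_n:\|x_n-q\|\le\|t_n-q\|\},\qquad t_{n+1}=P_{C_{n+1}}t_0.\tag{3}$$
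Such iterates form a Cauchy sequence, so closedness in norm is enough to identify the limit; see [15], and [6] for a viscosity version. However, iteration $n$ stores $n$ half-spaces and solves a quadratic program with $n$ constraints.

Without monotonicity or a Lipschitz-type condition, problem (1) is treated in [2, 3] by means of a linesearch and weak continuity. Konnov [8] handles nonsmooth problems in finite dimensions with an inner subgradient loop. The recent linesearch-free method of [12] concerns monotone, locally Lipschitz operators.

In this paper we obtain the automatic norm convergence of (3) at nearly the cost of (2). The past steps are summarized in one affine function. At arbitrarily rare times we store its sublevel set, and each iteration projects onto at most one stored set. The results are as follows.

- The iterates converge in norm for every strongly Fejér monotone basic step, with no continuity assumption (Theorem 3.1).
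- With essentially the basic step of [17], the conclusion of [17, Theorem 3.1] holds when demiclosedness and weak upper semicontinuity are replaced by their norm versions. If pseudomonotonicity is weakened to the existence of a common Minty solution, the limit still lies in $\Omega$ (Theorem 3.2).
- With another basic step, local boundedness from above replaces the Lipschitz-type condition, and the demicontractivity constants are not used (Theorem 3.3).
- For deterministic methods, some permanent memory and some closedness assumption are both unavoidable, in the sense of Theorem 3.4. In particular, (2) has to be modified.

We know of no earlier result of the type of Theorem 3.1, nor of a convergence theorem under the hypotheses of Theorem 3.3.

Several ingredients are borrowed. Retaining cuts to force convergence is the idea of (3), and aggregating them is familiar from bundle methods [7] and Haugazeau's method. Lemma 2.2 is a variant of the subsequence technique of Maingé [10]. Our second basic step combines Konnov's use of averaged subgradients [8] with the direction of Solodov and Tseng [14], and we analyse it with a gap function of the kind used by Ruszczyński [13]. Theorem 3.4 uses a resisting oracle in the sense of [9].

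## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence. For a closed convex set $K$, $P_K$ is the metric projection and $N_K$ the normal cone. The subdifferential of $f(x,\cdot)$ at $y$ is $\partial_2f(x,y)$. The nonempty closed bounded subsets of $H$ form the class $CB(H)$, with Hausdorff metric $\mathcal H$.

A mapping $T:H\to CB(H)$ with $F(T)\neq\emptyset$ is called

(i) *$\kappa$-demicontractive*, where $0\le\kappa<1$, if
$$\mathcal H(Tx,Tq)^2\le\|x-q\|^2+\kappa\,d(x,Tx)^2,\quad\forall x\in H,\ q\in F(T);$$
it is *quasi-nonexpansive* if this holds with $\kappa=0$, and *hemicontractive* if it holds with $\kappa=1$;

(ii) *closed at zero* if $x_k\to x$ and $d(x_k,Tx_k)\to0$ imply $x\in F(T)$;

(iii) *Hausdorff upper semicontinuous* if $x_k\to x$ implies $\sup_{y\in Tx_k}d(y,Tx)\to0$.

Demiclosedness of $I-T$ at zero is the stronger property obtained from (ii) by writing $x_k\rightharpoonup x$. Every continuous single-valued mapping satisfies (ii).

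If the inequality in (i) holds and $q$ is an *endpoint*, that is, $Tq=\{q\}$, then expanding $\|y-q\|^2$ gives
$$2\langle x-y,x-q\rangle\ge(1-\kappa)\|x-y\|^2,\quad\forall x\in H,\ y\in Tx.\tag{4}$$

The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It is of *Lipschitz type* if there are $c_1,c_2>0$ with
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2,\quad\forall u,v,w\in H.\tag{5}$$
The set of *common Minty solutions* is
$$\Omega_0=\{q\in C:f(y,q)\le0\ \ \forall y\in C\}\cap\bigcap_{i\ge1}F(T_i).$$
Pseudomonotonicity gives $\Omega\subset\Omega_0$.

**Lemma 2.1** (cf. [18]). *Let $\theta_n\in[0,1]$ and $\sum\theta_n=\infty$. If real numbers satisfy $X_{n+1}\le(1-\theta_n)X_n+\theta_nb_n$ for large $n$, then $\limsup X_n\le\limsup b_n$.*

*Proof.* For $b>\limsup b_n$ we eventually have $(X_{n+1}-b)^+\le(1-\theta_n)(X_n-b)^+$. □

**Lemma 2.2.** *Let $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$. Let $\{D_n\}$ and $\{r_n\}$ be bounded nonnegative sequences with*
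$$r_n\le D_n-D_{n+1}+K\theta_n\tag{6}$$
*for some $K\ge0$. Let $\{b_n\}$ be bounded above, and suppose that $\limsup_kb_{n_k}\le0$ whenever*
$$n_k\to\infty\quad\text{and}\quad r_{n_k-i}\to0\ \text{ for every fixed }i\ge0.\tag{7}$$
*If real numbers satisfy $X_{n+1}\le(1-\theta_n)X_n+\theta_nb_n$, then $\limsup X_n\le0$.*

*Proof.* Fix $\varepsilon>0$ and put $S_{n,g}=\sum_{i=0}^{g-1}r_{n-i}$. There is an integer $g\ge1$ with
$$b_n\le\varepsilon+gS_{n,g},\quad\forall n\ge g.$$
Otherwise we find $n_g\ge g$ with $b_{n_g}>\varepsilon+gS_{n_g,g}$ for every $g$. Then $S_{n_g,g}\to0$, so $\{n_g\}$ satisfies (7), although $b_{n_g}>\varepsilon$.

The sequence $D_n'=gD_n+\sum_{i=1}^{g-1}(g-i)r_{n-i}$ is bounded and nonnegative. By (6),
$$D_n'-D_{n+1}'=g(D_n-D_{n+1})+S_{n,g}-gr_n\ge S_{n,g}-gK\theta_n.$$
Choose $\varepsilon'>0$ with $\varepsilon'(\sup D_n'+gK)\le\varepsilon$, and set $Y_n=X_n+\varepsilon'D_n'$. For large $n$ we have $g\theta_n\le\varepsilon'$, and therefore
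$$Y_{n+1}\le(1-\theta_n)X_n+\varepsilon\theta_n+\varepsilon'(S_{n,g}+D_{n+1}')\le(1-\theta_n)Y_n+2\varepsilon\theta_n.$$
Lemma 2.1 yields $\limsup X_n\le\limsup Y_n\le2\varepsilon$. □

## 3. Main results

We first state the hypotheses and the algorithm, then prove convergence, and finally examine what cannot be relaxed.

**Assumption 3.1.** The mapping $\phi:H\to H$ is a contraction with a known constant $\tau\in[0,1)$, and $T_i:H\to CB(H)$ for $i\ge1$. Moreover:

(A1) $f(x,\cdot)$ is convex and lower semicontinuous on $H$ for each $x\in H$, and $f(x,x)=0$ on $C$;

(A2) for each $y\in C$, $f(\cdot,y)$ is upper semicontinuous on $C$ in the norm topology;

(A3) $\Omega_0\ne\emptyset$, and $T_iq=\{q\}$ for $q\in F(T_i)$.

Being finite, the functions in (A1) are continuous and subdifferentiable. The parameters satisfy:

(B1) $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum\delta_n=\infty$;

(B2) $\epsilon_n,\nu_n\ge0$, $(\epsilon_n+\nu_n)/\delta_n\to0$ and $\eta\in[0,1]$;

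(B3) $0=N_0<N_1<N_2<\cdots$ are integers;

(B4) $\{j(n)\}$ is a sequence of positive integers, and for each $j\ge1$ there is $L_j$ such that $j$ occurs among any $L_j$ consecutive terms.

The $N_j$ may grow arbitrarily fast. For (B4) one can let $2^{j(n)-1}$ be the largest power of $2$ dividing $n$. We put $\theta_n=(1-\tau)\delta_n$.

**Algorithm 3.1.** ***Initialization.*** Take $t_0,t_1\in H$. Let $A_1$ be the zero function on $H$, and set $n_0=1$ and $n=1$.

**Step 1.** Choose $\alpha_n,\beta_n\ge0$ with $\alpha_n\|t_n-t_{n-1}\|\le\epsilon_n$ and $\beta_n\|t_n-t_{n-1}\|\le\nu_n$. Put
$$s_n=t_n+\alpha_n(t_n-t_{n-1}),\qquad s_n'=t_n+\beta_n(t_n-t_{n-1}).$$

**Step 2.** If the set $G_{j(n)}$ has been stored, put $u_n=P_{G_{j(n)}}s_n'$. Otherwise put $u_n=s_n'$.

**Step 3.** Compute $x_n$ from $u_n$ by a basic step, such as Procedure A or B below.

**Step 4.** Put $z_n=(1-\eta)s_n+\eta x_n$ and
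$$t_{n+1}=\delta_n\phi(z_n)+(1-\delta_n)x_n,$$
$$A_{n+1}(q)=(1-\theta_n)\big(A_n(q)+\|x_n-q\|^2-\|s_n'-q\|^2\big),\quad q\in H.\tag{8}$$

**Step 5.** If $n=N_j$ for some $j$, let $n_j$ maximize $\|t_k-t_{n_{j-1}}\|$ over $N_{j-1}<k\le N_j$, and store
$$G_j=\{q\in H:A_{n_j}(q)\le0\}.$$
In every case, increase $n$ by one and return to Step 1.

Each $A_n$ is affine, so it is represented by one vector and one number, and Step 2 is explicit. The maximum in Step 5 can be updated as the iteration runs. Thus Steps 2, 4 and 5 need a fixed number of vectors, plus one for each $N_j\le n$.

**Procedure A** (the step of [17], with an acceptance test). Fix $\lambda_1>0$, $\mu\in(0,1)$, $\xi\in(0,1]$ and arbitrary numbers $\rho_n\ge0$. Fix weights $\gamma_{n,i}\ge0$ with $\sum_{i=0}^n\gamma_{n,i}=1$. Compute
$$v_n=\arg\min_{y\in C}\{\lambda_nf(u_n,y)+\tfrac12\|u_n-y\|^2\}.$$
Take $g_n\in\partial_2f(u_n,v_n)$ with $u_n-\lambda_ng_n-v_n\in N_C(v_n)$, and let
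$$C_n=\{y:\langle u_n-\lambda_ng_n-v_n,y-v_n\rangle\le0\},\qquad \hat w_n=\arg\min_{y\in C_n}\{\xi\lambda_nf(v_n,y)+\tfrac12\|u_n-y\|^2\}.$$
With $E_n=\|u_n-v_n\|^2+\|\hat w_n-v_n\|^2$ and $\Delta_n=f(u_n,\hat w_n)-f(u_n,v_n)-f(v_n,\hat w_n)$, set
$$\lambda_{n+1}=\begin{cases}\min\{\mu E_n/(2\Delta_n),\ \lambda_n+\rho_n\},&\Delta_n>0,\\ \lambda_n+\rho_n,&\text{otherwise}.\end{cases}$$
Call $n$ *accepted* if $\lambda_{n+1}\ge\sqrt\mu\,\lambda_n$. Put $w_n=\hat w_n$ in that case and $w_n=u_n$ otherwise. Return
$$x_n=\gamma_{n,0}w_n+\sum_{i=1}^n\gamma_{n,i}y_{n,i},\qquad\text{with any }y_{n,i}\in T_iw_n.$$

**Procedure B.** Fix a sequence $\{i(n)\}$ that takes each of the values $0,1,2,\dots$ infinitely often. Put $K_0=C$ and $K_i=H$ for $i\ge1$. Let $m_n$ be the arithmetic mean of the vectors $d_k$ with $k<n$ and $i(k)=i(n)$, or $0$ if there are none. Compute
$$v_n=P_{K_{i(n)}}(u_n-m_n).$$
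Take any $g_n\in\partial_2f(v_n,v_n)$ if $i(n)=0$, and any $g_n\in v_n-T_{i(n)}v_n$ otherwise. Put
$$d_n=\frac{g_n}{\max\{1,\|g_n\|\}},\qquad a_n=u_n-m_n-v_n+d_n.$$
Return the projection $x_n$ of $u_n$ onto $\{y:\langle a_n,y-v_n\rangle\le0\}$.

The first theorem does not involve $f$ or the $T_i$. The basic step may depend on the past in any way.

**Theorem 3.1.** *Let $\phi$ be a $\tau$-contraction and let (B1)–(B4) hold. Suppose that there are a nonempty set $Z\subset H$ and $c>0$ such that the basic step always satisfies*
$$\|x_n-q\|^2\le\|u_n-q\|^2-c\|x_n-u_n\|^2,\quad\forall q\in Z.\tag{9}$$
*Then Algorithm 3.1 is well defined, and $\{t_n\}$, $\{u_n\}$, $\{x_n\}$ converge in norm to one point $p$, which satisfies*
$$\langle\phi(p)-p,q-p\rangle\le0,\quad\forall q\in Z.\tag{10}$$
*Moreover, $\sum_{k\le n}\|x_k-u_k\|^2\le M(1+\sum_{k\le n}\delta_k)$, where $M$ does not depend on $n$, $\{N_j\}$ or $\{j(n)\}$.*

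*Proof.* **Boundedness.** Let $q\in Z$ and put $r_n=\|s_n'-u_n\|^2+c\|x_n-u_n\|^2$. If $q$ lies in all sets stored before iteration $n$, then Step 2 and (9) give
$$\|x_n-q\|^2\le\|s_n'-q\|^2-r_n.\tag{11}$$
By (8) and induction, $A_n(q)\le0$ for all $n$, every $G_j$ contains $q$, and (11) always holds. In particular, each $G_j$ is a closed half-space or $H$.

Both $\|x_n-q\|$ and $\|z_n-q\|$ are at most $\|t_n-q\|+\epsilon_n+\nu_n$. Hence
$$\|t_{n+1}-q\|\le(1-\theta_n)\|t_n-q\|+\theta_nR,\qquad R=\frac{\|\phi(q)-q\|+\sup_k(\epsilon_k+\nu_k)/\delta_k}{1-\tau}.$$
So $t_n,s_n,s_n',u_n,x_n,z_n$ have bounds that do not depend on $\{N_j\}$ or $\{j(n)\}$. Since $s_n'-t_n$ and $t_{n+1}-x_n$ are $O(\delta_n)$, inequality (11) gives (6) with $D_n=\|t_n-q\|^2$. Summing (6) proves the last assertion.

**The candidate limit.** The set $G=\bigcap_jG_j$ is closed and convex, and it contains $Z$. Let $p$ be the fixed point of the contraction $P_G\phi$. Then
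$$\langle\phi(p)-p,y-p\rangle\le0,\quad\forall y\in G,\tag{12}$$
which includes (10).

The basic steps need not be Fejér monotone with respect to $p$. The function $A_n$ records the defect, so we consider
$$X_n=\|t_n-p\|^2-A_n(p).$$
By Step 4 and $s_n'-t_n=o(\delta_n)$,
$$\|t_{n+1}-p\|^2=\|x_n-p\|^2+2\delta_n\langle\phi(z_n)-x_n,x_n-p\rangle+o(\delta_n),$$
$$A_{n+1}(p)=(1-\theta_n)(\|x_n-p\|^2-X_n)+o(\delta_n).$$
Subtracting, we obtain $X_{n+1}=(1-\theta_n)X_n+\theta_nb_n$, where $\{b_n\}$ is bounded and
$$\begin{aligned}b_n&=\|x_n-p\|^2+\frac2{1-\tau}\langle\phi(z_n)-x_n,x_n-p\rangle+o(1)\\&\le\frac2{1-\tau}\big(\langle\phi(p)-p,x_n-p\rangle+\|z_n-x_n\|\,\|x_n-p\|\big)+o(1).\end{aligned}\tag{13}$$
Here we used $\langle\phi(x)-x,x-p\rangle\le\langle\phi(p)-p,x-p\rangle-(1-\tau)\|x-p\|^2$.

Let $l_k\to\infty$ be indices with $r_{l_k-i}\to0$ for every fixed $i\ge0$. For each such $i$, the points $u_{l_k-i}$, $x_{l_k-i}$ and $t_{l_k-i+1}$ differ from $t_{l_k-i}$ by $o(1)$. Consequently $z_{l_k}-x_{l_k}\to0$, and $x_{l_k}-u_{l_k-i}\to0$ for each fixed $i$.

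Fix $j$. By (B4), for large $k$ one of the points $u_{l_k-i}$ with $0\le i<L_j$ lies in $G_j$. Thus $d(x_{l_k},G_j)\to0$. All weak cluster points of $\{x_{l_k}\}$ therefore belong to $G$, and (12) and (13) give $\limsup_kb_{l_k}\le0$. By Lemma 2.2,
$$\limsup_{n\to\infty}X_n\le0.$$

**Convergence.** Since $p\in G_j$, we have $\|t_{n_j}-p\|^2\le X_{n_j}$. Hence $t_{n_j}\to p$. By the choice of $n_j$,
$$\max_{N_{j-1}<k\le N_j}\|t_k-t_{n_{j-1}}\|=\|t_{n_j}-t_{n_{j-1}}\|\to0.$$
So $t_n\to p$, and then $s_n'\to p$ and $x_n\to p$. Finally, (11) gives $r_n\to0$, whence $u_n\to p$. □

The next lemma adapts the estimates of [17] to Procedure A.

**Lemma 3.1.** *Let (A1), (A3) and (5) hold. Let every $T_i$ be $\kappa$-demicontractive, and let $\gamma:=\inf_n\gamma_{n,0}-\kappa>0$. In Procedure A we have $\inf\lambda_n>0$, and infinitely many $n$ are accepted. For accepted $n$,*
$$\|w_n-y\|^2\le\|u_n-y\|^2-\xi(1-\sqrt\mu)E_n+2\xi\lambda_nf(v_n,y),\quad\forall y\in C.\tag{14}$$
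*For all $n$, with $B_n=\sum_{i=1}^n\gamma_{n,i}\|w_n-y_{n,i}\|^2$,*
$$\|x_n-q\|^2\le\|w_n-q\|^2-\gamma B_n,\quad\forall q\in\Omega_0.\tag{15}$$
*In particular, (9) holds with $Z=\Omega_0$.*

*Proof.* By (5), $\Delta_n\le\max\{c_1,c_2\}E_n$. So $\lambda_n\ge\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$. If only finitely many $n$ were accepted, $\lambda_n$ would tend to zero.

Let $n$ be accepted and $y\in C\subset C_n$. The optimality of $w_n$ gives
$$\|u_n-w_n\|^2+\|w_n-y\|^2-\|u_n-y\|^2\le2\xi\lambda_n\big(f(v_n,y)-f(v_n,w_n)\big).$$
Since $g_n\in\partial_2f(u_n,v_n)$ and $w_n\in C_n$,
$$2\lambda_n\big(f(u_n,w_n)-f(u_n,v_n)\big)\ge2\langle u_n-v_n,w_n-v_n\rangle=E_n-\|u_n-w_n\|^2.$$
Also $2\lambda_n\Delta_n\le\mu\lambda_nE_n/\lambda_{n+1}\le\sqrt\mu\,E_n$. Therefore
$$-2\lambda_nf(v_n,w_n)\le\|u_n-w_n\|^2-(1-\sqrt\mu)E_n,$$
and (14) follows because $\xi\le1$.

The Cauchy–Schwarz inequality gives $\|x_n-w_n\|^2\le(1-\gamma_{n,0})B_n$. Together with (4), this yields
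$$\|x_n-q\|^2\le\|w_n-q\|^2-(1-\kappa)B_n+(1-\gamma_{n,0})B_n,$$
which implies (15).

For $q\in\Omega_0$ we have $f(v_n,q)\le0$. Further, $\|u_n-w_n\|^2\le2E_n$ for accepted $n$, and $w_n=u_n$ for the others. As $\|x_n-u_n\|^2\le2\|u_n-w_n\|^2+2B_n$, inequalities (14) and (15) give (9). □

**Theorem 3.2.** *Let Assumption 3.1 hold and let $f$ be of Lipschitz type. Let all $T_i$ be closed at zero and $\kappa$-demicontractive for one $\kappa<1$. Use Procedure A with $\inf_n\gamma_{n,0}>\kappa$ and $\limsup_n\gamma_{n,i}>0$ for every $i\ge1$.*

*Then $\{t_n\}$ converges in norm to a point $p\in\Omega$ that satisfies (10) with $Z=\Omega_0$. If $f$ is pseudomonotone on $C$, then $p$ is the only point of $\Omega$ with $\langle\phi(p)-p,q-p\rangle\le0$ for all $q\in\Omega$, and $p=P_\Omega\phi(p)$.*

*Proof.* By Lemma 3.1 and Theorem 3.1, the sequences $t_n,u_n,x_n$ converge to a point $p$ satisfying (10). Hence $\|u_n-q\|^2-\|x_n-q\|^2\to0$ for $q\in\Omega_0$. By (14) and (15), $B_n\to0$, and $E_n\to0$ along the accepted indices. Thus $w_n\to p$, and $v_n\to p$ along the accepted indices. In particular, $p\in C$.

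For $y\in C$ and accepted $n$, (14) gives
$$2\xi\lambda_nf(v_n,y)\ge\|w_n-y\|^2-\|u_n-y\|^2\to0.$$
Since $\inf\lambda_n>0$, condition (A2) yields $f(p,y)\ge0$.

For each $i$, we have $\|w_n-y_{n,i}\|\to0$ along a subsequence on which $\gamma_{n,i}$ stays away from zero. So $p\in F(T_i)$, and hence $p\in\Omega$.

If $f$ is pseudomonotone, then $\Omega\subset\Omega_0$, so the inequality in (10) holds on $\Omega$. This makes $p$ the point of $\Omega$ nearest to $\phi(p)$. If $p'\in\Omega$ has the same property, adding the two inequalities gives $\|p-p'\|^2\le\tau\|p-p'\|^2$, so $p'=p$. □

Because the iterates converge regardless of continuity, we can also remove the Lipschitz-type condition.

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $f(\cdot,y)$ be locally bounded above on $C$ for every $y\in H$. Suppose that each $T_i$ has one of the following properties:*

(a) *it is demicontractive, with any constant $\kappa_i<1$, and closed at zero;*

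(b) *it is hemicontractive, convex-valued and Hausdorff upper semicontinuous.*

*Then the conclusions of Theorem 3.2 hold for Algorithm 3.1 with Procedure B.*

*Proof.* Let $q\in\Omega_0$. We have $\langle u_n-m_n-v_n,q-v_n\rangle\le0$ by the definition of $v_n$. We also have $\langle g_n,q-v_n\rangle\le0$, by $f(v_n,q)\le0$ if $i(n)=0$ and by (4) otherwise. So $\langle a_n,q-v_n\rangle\le0$, and (9) holds with $Z=\Omega_0$ and $c=1$.

Let $p$ be the limit given by Theorem 3.1. As in the previous proof, it is enough to show that $p\in\Omega$.

Fix $i\ge0$, and number the iterations with $i(n)=i$ by $k=1,2,\dots$. In this numbering,
$$m_{k+1}=m_k+\tfrac1k(d_k-m_k),\qquad\|m_k\|\le1,\qquad\|d_k\|\le1.$$
We claim that
$$v_k\to p\quad\text{and}\quad\limsup_k\langle d_k,y-p\rangle\ge0,\quad\forall y\in K_i.\tag{16}$$

Put $\bar v_k=P_{K_i}(p-m_k)$ and $e_k=p-\bar v_k$. Then $\|v_k-\bar v_k\|\le\|u_k-p\|\to0$. The vectors $a_k$ are bounded, so
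$$\langle d_k-m_k,u_k-v_k\rangle+\|u_k-v_k\|^2=\langle a_k,u_k-v_k\rangle\le\langle a_k,u_k-x_k\rangle\to0.$$
Therefore
$$\langle d_k-m_k,e_k\rangle\le-\|e_k\|^2+o(1).\tag{17}$$

Define $\Psi_k=\max_{y\in K_i}\{\langle m_k,p-y\rangle-\frac12\|p-y\|^2\}$. The maximum is attained at $\bar v_k$, the sequence $\{\Psi_k\}$ is bounded, and strong concavity gives
$$\langle m_k,p-y\rangle-\tfrac12\|p-y\|^2\le\Psi_k-\tfrac12\|y-\bar v_k\|^2,\quad\forall y\in K_i.\tag{18}$$
Add $\langle m_{k+1}-m_k,p-y\rangle$ to both sides, maximize over $y$, and use (17). This gives
$$\Psi_{k+1}\le\Psi_k+\langle m_{k+1}-m_k,e_k\rangle+\tfrac12\|m_{k+1}-m_k\|^2\le\Psi_k-\tfrac1k\big(\|e_k\|^2-o(1)\big).\tag{19}$$
Hence $\liminf\|e_k\|=0$, and so $p\in K_i$.

Taking $y=p$ in (18), we get $\frac12\|e_k\|^2\le\Psi_k\le\|e_k\|$. For $0<\varepsilon<\frac12$ it follows that $\|e_k\|^2\ge2\varepsilon\Psi_k-\varepsilon^2$. By (19) and Lemma 2.1, $\limsup\Psi_k\le\varepsilon/2$. Thus $\Psi_k\to0$, $e_k\to0$ and $v_k\to p$.

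For $y\in K_i$, the projection inequality $\langle m_k-e_k,y-\bar v_k\rangle\ge0$ now gives $\liminf\langle m_k,y-p\rangle\ge0$. Since $m_k$ is the mean of $d_1,\dots,d_{k-1}$, this proves (16).

*Case 1: $i=0$.* We first show that $\{g_k\}$ is bounded. For each $y\in H$, the numbers $\langle g_k,y-v_k\rangle\le f(v_k,y)$ are bounded above. So are the numbers $\langle h_k,y-p\rangle$, where
$$h_k=\frac{g_k}{1+\|g_k\|\,\|v_k-p\|}.$$
By the uniform boundedness principle, $\|h_k\|\le L$ for some $L$. Since $v_k\to p$, we get $\|g_k\|\le2L$ for large $k$.

Suppose that $f(p,y)<0$ for some $y\in C$. Then (A2) gives $\limsup\langle g_k,y-p\rangle\le f(p,y)<0$. As $\{g_k\}$ is bounded, this contradicts (16). So $p\in EP(f,C)$.

*Case 2: $T_i$ satisfies (a).* If $p\notin F(T_i)$, closedness at zero gives $\liminf\|g_k\|>0$. For $q\in\Omega_0$, inequality (4) gives
$$2\langle d_k,v_k-q\rangle\ge(1-\kappa_i)\min\{\|g_k\|,\|g_k\|^2\}.$$
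This contradicts (16) with $y=q$.

*Case 3: $T_i$ satisfies (b).* Let $y=P_{T_ip}\,p$. Then $\langle p-y',p-y\rangle\ge\|p-y\|^2$ for all $y'\in T_ip$. By upper semicontinuity, $\{g_k\}$ is bounded and $\liminf\langle g_k,p-y\rangle\ge\|p-y\|^2$. Now (16) forces $p=y\in T_ip$. □

**Remark 3.1.** Every problem covered by [17, Theorem 3.1] is covered by Theorem 3.2, which also drops the condition $\sum\rho_n<\infty$ and needs each $T_i$ only along a subsequence. Every problem covered by Theorem 3.2 is in turn covered by Theorem 3.3. Indeed, for $q\in\Omega_0$ and $x\in C$, condition (5) gives
$$f(x,y)\le f(q,y)+c_1\|x-q\|^2+c_2\|q-y\|^2.$$
Neither theorem needs separability of $H$ or an interior point of $C$.

**Example 3.1.** Let $e_0,e_1,\dots$ be orthonormal, and put
$$\psi(x)=\min\Big\{1,\ \inf_{k\ge1}\big(\|x-e_0-e_k\|+1/k\big)\Big\}.$$
This function is Lipschitz continuous and equals $1$ outside a bounded set. It is positive, because $\{e_k\}$ has no norm cluster point.

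Let $C=H$, $Tx=x-\psi(x)x$ and $f(x,y)=\psi(x)\langle x,y-x\rangle$. Then $T$ is Lipschitz continuous and quasi-nonexpansive with $F(T)=\{0\}$, and $f$ is pseudomonotone and of Lipschitz type. So Theorem 3.2 applies. On the other hand, $e_0+e_k\rightharpoonup e_0$ and $\psi(e_0+e_k)\to0$. Hence $I-T$ is not demiclosed at zero, and $f(\cdot,0)$ is not sequentially weakly upper semicontinuous.

We now turn to the limits of these results. Take $f=0$, $C=H$, a single mapping $T$, and $\phi\equiv e_0$ with $\|e_0\|=1$. A *method* is any deterministic rule that, in round $n$, chooses a query $q_n\in H$, receives an answer $y_n\in Tq_n$, and outputs a point $t_n$. Queries and outputs may depend on all the answers received so far.

We call a method *eventually forgetful* if there is an integer $N\ge0$ with the following property. Let $S$ be any single-valued quasi-nonexpansive mapping with $I-S$ demiclosed at zero. Then $t_n\to P_{F(S)}e_0$ whenever $y_n=Sq_n$ for $n\le N$ and for all sufficiently large $n$. In other words, finitely many wrong answers after round $N$ do no harm.

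**Theorem 3.4.** (i) *Let $\dim H=\infty$. For every eventually forgetful method there is a quasi-nonexpansive $T:H\to CB(H)$, closed at zero and with $F(T)=T0=\{0\}$, together with answers $y_n\in Tq_n$ for which $\{t_n\}$ does not converge weakly to $0$.*

(ii) *Let $H=\mathbb R^2$. For every method there is a single-valued quasi-nonexpansive $T$ with exactly one fixed point, to which $\{t_n\}$ does not converge.*

*Proof.* (i) Extend $e_0$ to an orthonormal sequence $e_0,e_1,\dots$. Answer the first $N$ queries by $y_n=q_n/2$. Choose $r\in(0,\frac14]$ with $4r\le\|q_n\|$ for every nonzero query among them. Each of these answers is then at least as close as its query to every point of norm at most $2r$.

The later rounds are divided into phases. Phase $k\ge1$ starts with the closed ball $B$ of centre $r(e_0+e_k)$ and radius $r/10$. Every $b\in B$ satisfies
$$\|b\|\le1.6r,\qquad\langle b,e_0\rangle\ge0.9r\ge\|b\|^2,\qquad\langle b,e_k\rangle\ge\|b\|/2.\tag{20}$$
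In round $n$ of the phase, replace $B$ by a closed subball of positive radius at most $1/n$, and put $K=\overline{\operatorname{conv}}(\{0\}\cup B)$. If $q_n\neq0$, arrange that $q_n\notin K$. For this it is enough to take the new centre outside the line $\mathbb Rq_n$ and the radius small.

If $q_n$ was already asked in the first $N$ rounds or in this phase, repeat that answer. Otherwise answer $P_Kq_n$. End the phase as soon as $\langle t_n,e_0\rangle>r/2$.

Suppose that some phase never ends. Its balls shrink to a point $b$. Define $S$ by the given answers at the points asked in the first $N$ rounds or in this phase, and by $S=P_{[0,b]}$ elsewhere. Then $S$ is quasi-nonexpansive and $F(S)=[0,b]$.

To check demiclosedness, let $x_l-Sx_l\to0$. Each nonzero queried point occurs only finitely often among the $x_l$. A point $x$ first answered in round $n$ of the phase satisfies
$$d(x,[0,b])\le\|x-Sx\|+2/n.$$
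Hence $d(x_l,[0,b])\to0$, and $I-S$ is demiclosed at zero. Forgetfulness and (20) give $t_n\to P_{[0,b]}e_0=b$. But then the phase ends, a contradiction.

So all phases end, and $\langle t_n,e_0\rangle>r/2$ infinitely often. Let $Tx$ be the closure of the set of answers given to $x$, or $\{0\}$ if $x$ was never asked. Then $\|y\|\le\|x\|$ for all $y\in Tx$.

It remains to show that $x_l\to x$ and $d(x_l,Tx_l)\to0$ imply $x=0$. Suppose that $x\ne0$. For large $l$, the point $x_l$ was then asked and received an answer $y_l'$ with $x_l-y_l'\to0$. No nonzero query is its own answer. So the phases $k_l$ in which these answers were first given tend to infinity. By (20), $\langle y_l',e_{k_l}\rangle\ge\|y_l'\|/2$. Since $y_l'\to x$ and $e_{k_l}\rightharpoonup0$, we get $x=0$, a contradiction.

Thus $F(T)=\{0\}$, and $T$ is quasi-nonexpansive and closed at zero.

(ii) Start with $J=[0,1]$. At a new query $(a,a')$, replace $J$ by a closed subinterval of positive length that does not contain $a$, and answer $(P_Ja,a')$. Repeated queries receive the same answer as before.

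Let $s$ belong to all the intervals. For $h\in\{0,1\}$, define $T_h$ by the given answers at the queried points and by $T_hx=(s,h)$ elsewhere. Each $T_h$ is quasi-nonexpansive, and its only fixed point is $(s,h)$. The method has the same outputs for both mappings, so it fails for one of them. □

**Remark 3.2.** In the setting of Theorem 3.4, use Procedure A with $\gamma_{n,0}=\frac12$ and one answer $y_n$ per iteration, so that $x_n=(u_n+y_n)/2$. If storing stops after iteration $N$, the resulting method is eventually forgetful.

To see this, note that the stored sets contain $F(S)$, and that (9) holds for large $n$ with $Z=F(S)$. Repeat the proof of Theorem 3.1 with $F(S)$ in place of $G$, locating the weak cluster points by demiclosedness. This gives $\limsup X_n\le0$. Lemma 2.1 and (8) give $\limsup A_n(p)\le0$, so $t_n\to p=P_{F(S)}e_0$.

Hence Theorem 3.2 becomes false if only finitely many half-spaces are stored. The case $N=0$ is the scheme (2).

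## 4. Conclusion

Storing aggregate half-spaces infinitely often, however rarely, makes viscosity iterations with a strongly Fejér monotone basic step converge in norm. The strong convergence theorem of [17] therefore holds, for a modified algorithm, without any hypothesis involving the weak topology. With Procedure B, local boundedness from above also replaces the Lipschitz-type condition. Storing cannot stop after finitely many iterations, and closedness at zero cannot simply be omitted. We have not decided whether a bounded number of continually updated half-spaces can be enough.
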